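# Fine-Tuning Games with Many Bargains: The Exact Pareto Set for Linear Revenue and Regular Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A general-purpose AI model is usually built by one firm and adapted by many others, each under its own revenue-sharing deal. Laufer, Kleinberg and Heidari model this process as a *fine-tuning game*. They show that with one specialist and strictly unimodal utilities, the Pareto-optimal agreements form an interval. With a separate bargain for each specialist, they explore the Pareto set numerically.

We determine this set exactly for any number of specialists. We assume that revenue is linear in performance and that each player's cost depends only on the performance it adds. We also assume that costs are *regular*: marginal cost starts at zero and is smooth, increasing and convex. This covers all costs $cz^k$ with $k\ge2$.

Under these assumptions, the signs of two explicit numbers decide Pareto-optimality, and every locally optimal agreement is globally optimal. The reason is that the bargaining problem becomes convex once the specialists' utilities are replaced by their square roots. It follows that the Pareto set is contractible, and that the Nash, egalitarian and max–min Kalai–Smorodinsky solutions are unique. Both the square root and the threshold $k=2$ are best possible. Weighted sums of utilities, the method previously proposed for this game, can miss all but an exponentially small fraction of the Pareto set. For general convex costs, testing Pareto-optimality is coNP-hard.

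## 1 Introduction

A pretrained model earns revenue after other firms have adapted it to their own domains. The developer and the adapters all invest, and the way they divide revenue determines how much. When there are many adapters, their deals are linked. A specialist who concedes revenue to the developer strengthens the developer's incentive to improve the base model, and every other specialist benefits.

Laufer, Kleinberg and Heidari (2024), henceforth LKH, introduced the fine-tuning game to study this interaction. Their analysis starts from the set of Pareto-optimal agreements. Their Theorem 2.1 treats one specialist: if both utilities are strictly unimodal in the revenue share, the Pareto set is the interval between the players' favorite shares, restricted to shares that both prefer to disagreement. They verify unimodality for linear revenue and polynomial costs with exponents at least two. Their Theorem 4.1 treats several specialists who must all accept the same share.

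Both theorems concern a single bargaining parameter. With $n$ separate shares the set of agreements is $n$-dimensional, and the generalist's utility need not be quasi-concave, even for quadratic costs. For this game, LKH propose enumerating weighted sums of utilities, at a cost exponential in $n$. They observe a connected Pareto region in an example with two specialists.

Our main contribution is an **exact characterization of the Pareto set for any number of separate bargains** (Theorem 3.1). It holds for linear revenue and regular costs of added performance, a class that contains every one-specialist game for which LKH verify unimodality. We attach to each agreement a *generalist's slope* and a *specialists' slope*. An interior agreement is dominated exactly when both slopes are positive or both are negative, and a similar rule holds on the boundary. For one specialist, this is the interval rule of LKH.

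The proof uncovers a **hidden convexity** in these games. After taking square roots of the specialists' utilities, the frontier of attainable payoffs is strictly concave (Theorem 3.2). Hence the Pareto set is contractible, and in particular connected. Each of the three bargaining objectives that LKH treat numerically has a single local maximizer, which can be located by a one-dimensional search over concave programs (Corollary 3.1).

We then establish the **limits of the characterization**. Weighted sums do not recover the Pareto set: with identical quadratic costs, that set fills at least half of the space of agreements, while weighted sums reach a set of volume $e^{-\Omega(n)}$. No power larger than $1/2$ can replace the square root. If even one cost exponent lies below two, there are cost coefficients for which a locally optimal agreement is dominated. For piecewise-linear convex costs, deciding Pareto-optimality is coNP-hard.

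### 1.1 Related Work

**Fine-tuning games.** The model is due to LKH, as are the equilibrium formulas for polynomial costs. For separate bargains and quadratic costs, they also treat the powerful-player and utilitarian solutions. Later work adds safety regulation (Laufer et al., 2025), openness regulation (Qiu et al., 2025) and competition (Xu et al., 2025). To our knowledge, the Pareto set of the multi-bargain game has not been characterized before.

**Revenue sharing and joint production.** The game is an instance of moral hazard in teams (Holmström, 1982), and is close to models in which a principal and its agents all exert effort (Bhattacharyya and Lafontaine, 1995; Hagiu and Wright, 2019; Carroll and Bolte, 2023). When a contract may include fixed fees, efficiency amounts to maximizing total surplus. The fine-tuning game has no such fees, so the shares must both provide incentives and divide the surplus.

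**Non-convex bargaining.** Weighted sums are known to miss non-convex parts of a Pareto frontier (Das and Dennis, 1997). The idea of convexifying a frontier by a power transformation appears in Li (1996). Boche and Schubert (2011) and Qin, Shi and Tan (2015) develop Nash bargaining for utility sets that are convex after taking logarithms. Our contribution is to prove that regular fine-tuning games have a property of this kind, and to find its exact exponent.

**Vector optimization.** Connectedness and contractibility of efficient sets are classical under concavity or quasi-concavity assumptions (Peleg, 1972; Warburton, 1983; Luc, 1985). Problems whose first-order conditions suffice without concavity are studied under the name of invexity (Hanson, 1981; Arana-Jiménez et al., 2008). We use standard multiplier arguments and the max–min scalarization of Pascoletti and Serafini (1984). The new ingredient is a tangent inequality specific to the game (Lemma A.3).

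## 2 A Model with Many Bargains

We work with the multi-specialist game of LKH. Player $0$ is the generalist $G$, and players $1,\dots,n$ are the specialists $D_1,\dots,D_n$. The index $P$ ranges over all players, and $i,j$ range over specialists.

**Generalist.** $G$ builds a base model of performance $\alpha_0\ge0$ at cost $\phi_0(\alpha_0)$.

**Domain specialists.** $D_i$ raises performance in its domain to $\alpha_i\ge\alpha_0$ at cost $\phi_i(\alpha_i-\alpha_0)$.

**Revenue.** Domain $i$ earns $\rho_i\alpha_i$, where $\rho_i>0$. An *agreement* is a vector $\delta\in\mathcal A:=\prod_i[0,\rho_i]$. Per unit of performance in domain $i$, it pays $\delta_i$ to $G$ and $s_i:=\rho_i-\delta_i$ to $D_i$. The default in LKH is $\rho_i=1$, in which case $\delta_i$ is the generalist's share. We write $S:=\sum_i\delta_i$.

**The game.** Play has three stages:

1. The players settle on $\delta\in\mathcal A$.
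2. $G$ chooses $\alpha_0$.
3. Each $D_i$ chooses $\alpha_i$.

A player's utility is its revenue less its cost, and disagreement is worth zero.

**Definition 2.1 (Regular costs).** A cost function $\phi$ is **regular** if it is twice continuously differentiable on $[0,\infty)$, $\phi(0)=\phi'(0)=0$, and $\phi''$ is positive and non-decreasing on $(0,\infty)$. A **regular game** is a game of the above form in which all costs are regular.

Examples include $cz^k$ for $c>0$ and real $k\ge2$, finite sums of such terms, and $e^z-1-z$. Different players may have different costs.

### 2.1 Equilibrium for a Given Agreement

Let $x:=(\phi_0')^{-1}$ and $y_i:=(\phi_i')^{-1}$. In a regular game these functions are continuous, concave, strictly increasing and zero at zero. Their derivatives are positive, and finite except possibly at zero. Put $X(S):=\int_0^Sx$ and $Y_i(s):=\int_0^sy_i$.

Whatever $\alpha_0$ is, specialist $i$ chooses the increment $z$ that maximizes $s_iz-\phi_i(z)$. This increment is $y_i(s_i)$, and the maximum is $Y_i(s_i)$. The generalist therefore maximizes $S\alpha_0-\phi_0(\alpha_0)$. The equilibrium performances are $\alpha_0=x(S)$ and $\alpha_i=x(S)+y_i(s_i)>0$, and the utilities are

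$$
U_0(\delta)=X(S)+\sum_i\delta_i\,y_i(s_i),\qquad U_i(\delta)=s_i\,x(S)+Y_i(s_i). \tag{1}
$$

All utilities are non-negative. Leaving out specialist $i$ is no better for any player than including it with $s_i=0$. It is therefore enough to compare agreements in which everyone takes part.

### 2.2 Pareto-Optimal Bargains

**Definition 2.2 (Pareto-optimal agreements).** One agreement **dominates** another if it is at least as good for every player and better for some player. An agreement is **Pareto-optimal** if no agreement dominates it.

**Definition 2.3 (Locally optimal agreements).** An agreement is **locally optimal** if some neighborhood of it in $\mathcal A$ contains no agreement that is strictly better for every player.

Local optimality is the weaker requirement, since it rules out only small changes that benefit everyone. The usual route from local to global optimality goes through quasi-concavity, which fails here. For instance, take $\rho_1=\rho_2=1$ and costs $c_Pz^2$ with $(c_0,c_1,c_2)=(\frac14,\frac1{16},1)$. Then $U_0$ equals $1$ at both $(0,1)$ and $(\frac17,0)$, but equals $\frac{55}{56}$ at their midpoint.

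## 3 Analysis for Regular Costs

We first characterize the Pareto set (3.1), then describe its shape (3.2), and finally turn to bargaining solutions (3.3).

### 3.1 The Pareto-Optimal Set

At an agreement $\delta$, define

$$
g_i:=\alpha_i-\delta_i\,y_i'(s_i),\qquad p_i:=\frac{s_i\,x'(S)}{\alpha_i},\qquad \ell:=\max\{0,-g_1,\dots,-g_n\}.
$$

When these numbers are finite, differentiating (1) in a feasible direction $v$ gives

$$
\nabla U_0\cdot v=\sum_ig_iv_i,\qquad \nabla U_i\cdot v=\alpha_i\Big(p_i\sum_jv_j-v_i\Big). \tag{2}
$$

Thus $g_i$ is the generalist's marginal gain from a higher rate in domain $i$. The number $p_i$ is the most that $D_i$ would concede, per unit increase of $S$, in return for the better base model.

**Definition 3.1 (Slopes).** The **specialists' slope** and the **generalist's slope** at $\delta$ are

$$
\sigma_D:=\sum_ip_i-1,\qquad \sigma_G:=\sum_ip_ig_i+\ell\,\sigma_D .
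$$

Infinite derivatives can arise at two kinds of boundary agreement:

- *Type I:* $\delta=0$ and $x'(0)=\infty$. Here we set $\sigma_D=\sigma_G=+\infty$.
- *Type II:* $s_j=0$ and $y_j'(0)=\infty$ for some $j$. Here $\sigma_D$ is finite, and we set $\sigma_G:=\sigma_D$.

All other agreements are called *smooth*.

**Theorem 3.1.** *Consider a regular fine-tuning game with $n\ge1$ specialists. For any agreement $\delta$, the following are equivalent.*

**(a)** *$\delta$ is Pareto-optimal.*

**(b)** *$\delta$ is locally optimal.*

**(c)** *Neither of the following holds:*

- *$\sigma_G>0$ and $\sigma_D>0$;*
- *$\sigma_G<0$, $\sigma_D<0$, and $\delta_i>0$ for every $i$.*

**(d)** *For some non-zero vector $\theta\ge0$, the agreement $\delta$ maximizes over $\mathcal A$ the function*

$$
F_\theta:=\theta_0U_0+\sum_i\theta_i\sqrt{U_i}.
$$

Appendix A contains the proof. The idea is as follows. Each $\sqrt{U_i}$ is concave, so the obstacle is the convex term $X(S)$ in the generalist's utility. At a locally optimal agreement, the first-order conditions assign a weight to each player. If the generalist has weight one, they force specialist $i$ to have weight at least $\max\{0,g_i\}/\alpha_i$. We add exactly this much of each specialist's utility to $U_0$, and show that the sum lies below its tangent plane at $\delta$ throughout $\mathcal A$. The remaining weight is handled by the concavity of $\sqrt{U_i}$.

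Condition (c) takes $O(n)$ arithmetic operations, given the values and derivatives of $x,y_1,\dots,y_n$. When $n=1$ and $\delta$ is interior, $\sigma_G$ and $\sigma_D$ have the signs of $U_0'$ and $U_1'$. The test then discards the shares at which both utilities rise or both fall, as in Theorem 2.1 of LKH.

### 3.2 The Shape of the Pareto Set

Write $Z(\delta):=\big(U_0(\delta),\sqrt{U_1(\delta)},\dots,\sqrt{U_n(\delta)}\big)$. In these coordinates, any average of two agreements' payoffs can be strictly improved upon.

**Theorem 3.2.** *Consider a regular fine-tuning game.*

1. *For any distinct agreements $\delta^a,\delta^b$ and any $\tau\in(0,1)$, there is a Pareto-optimal $\delta$ with $Z(\delta)>(1-\tau)Z(\delta^a)+\tau Z(\delta^b)$ in every coordinate.*
2. *The Pareto set is a retract of $\mathcal A$, so it is compact and contractible.*
3. *For any numbers $d_0,\dots,d_n$, the set of Pareto-optimal agreements with $U_P\ge d_P$ for all $P$ is empty or contractible.*

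The proof is in Appendix A.4. A contractible subset of the line is an interval, so parts 2 and 3 extend the interval property to $n$ bargains, with or without minimum payoffs for the players.

### 3.3 Bargaining Solutions

Call a function $\Psi:\mathbb R_+^{n+1}\to\mathbb R$ *admissible* if it is continuous, is quasi-concave, and increases strictly whenever all of its arguments increase strictly. Each of the following objectives has the form $\Psi\circ Z$ with $\Psi$ admissible.

| Solution | Objective |
|---|---|
| Powerful-$P$ | $U_P$ |
| Nash (1950) | $\prod_PU_P$ |
| Egalitarian | $\min_PU_P$ |
| Kalai–Smorodinsky (1975), max–min form | $\min_P\big(U_P/\max_{\mathcal A}U_P\big)$ |
| Weighted square roots | $F_\theta$, for non-zero $\theta\ge0$ |

If a Pareto-optimal agreement equalizes the Kalai–Smorodinsky ratios, it also maximizes their minimum. The max–min form therefore agrees with the usual one whenever the latter exists.

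**Corollary 3.1.** *Consider a regular fine-tuning game and an admissible $\Psi$. Then $\Psi\circ Z$ has exactly one local maximizer. This agreement is the global maximizer and is Pareto-optimal. Moreover, the function*

$$
V(S):=\max\Big\{\Psi(Z(\delta)):\ \delta\in\mathcal A,\ \sum_i\delta_i=S\Big\}
$$

*is strictly unimodal on $[0,\sum_i\rho_i]$.*

The proof is in Appendix A.5. For $n=1$, the powerful-player objectives show that both utilities are strictly unimodal for all regular costs. This recovers Proposition 3.1 of LKH, and with it their interval. For larger $n$, unimodality survives in the single variable $S$.

Once $S$ is fixed, $U_0$ is concave, because the derivative $y_i(s_i)-\delta_iy_i'(s_i)$ of each summand in (1) is non-increasing in $\delta_i$. So evaluating $V$ is a concave program for every objective in the table, after taking a logarithm or square root where needed. Ternary search locates the optimal $S$ to within $\varepsilon\sum_i\rho_i$ using $O(\log(1/\varepsilon))$ exact evaluations.

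## 4 Limits of the Characterization

Throughout this section $\rho_i=1$ for all $i$. The proofs are in Appendix B.

### 4.1 The Square Roots Are Needed

LKH (Section 4.1) state that every Pareto-optimal agreement maximizes a weighted sum of the utilities. This fails already for identical quadratic costs.

**Proposition 4.1.** *Let $n\ge2$, and let every player have cost $z^2/2$. The Pareto set is*

$$
\Big\{\delta\in[0,1]^n:\ \sum_i\frac{1-\delta_i}{S+1-\delta_i}\le1\Big\},
$$

*and its volume is at least $1/2$. Any interior agreement that maximizes $\sum_Pw_PU_P$ for some non-zero $w\ge0$ has $S\ge(2n-1)/3$. Hence the maximizers of all such weighted sums together have volume at most $e^{-(n-2)^2/(18n)}$.*

For two specialists, $(\frac25,\frac25)$ is Pareto-optimal and maximizes no weighted sum. The omission is systematic: weighted sums miss every interior agreement in which the generalist's average share is below $\frac23-\frac1{3n}$.

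Nor can the square root be replaced by a larger power, even if the generalist's utility is transformed as well.

**Proposition 4.2.** *For every $\beta>1/2$, there is a game with two specialists and quadratic costs, and a Pareto-optimal agreement in it, that maximizes no function*

$$
\theta_0f(U_0)+\theta_1U_1^\beta+\theta_2U_2^\beta
$$

*with $\theta\ge0$ non-zero and $f'>0$ on $(0,\infty)$.*

### 4.2 Costs That Are Not Regular

LKH report simulations suggesting that unimodality can fail when the cost exponents lie below two. We show that the interval property itself can fail, and that one such exponent is enough.

**Theorem 4.1.** *Fix $n\ge1$ and exponents $k_0,\dots,k_n>1$, and consider costs $c_Pz^{k_P}$.*

1. *Local optimality implies Pareto-optimality for all coefficients $c_0,\dots,c_n>0$ if and only if $\min_Pk_P\ge2$.*
2. *For $n=1$, the Pareto set is an interval for all $c_0,c_1>0$ if and only if $\min\{k_0,k_1\}\ge2$.*

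For arbitrary convex costs, no polynomial-time test can take the place of condition (c) unless $\mathrm P=\mathrm{NP}$.

**Proposition 4.3.** *Suppose that each cost is convex and piecewise linear, with two pieces and rational data, and that an indifferent player chooses the highest performance. Then deciding whether a given rational agreement is Pareto-optimal is coNP-hard.*

## 5 Discussion

In a regular game, every dominated agreement admits an arbitrarily small amendment that all firms strictly prefer. The parties can therefore detect inefficiency from marginal information alone, however many of them there are. Theorem 4.1 shows that this depends on the curvature of marginal costs. With a cost exponent below two, an inefficient agreement may resist every small amendment.

The results also bear on numerical studies of these markets. A frontier traced by weighted sums can leave out most of the efficient agreements, including many that favor the specialists. In a regular game, using $F_\theta$ instead recovers all of them.

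### 5.1 Conclusion

We have extended the interval characterization of LKH to any number of separate bargains, for linear revenue and regular costs of added performance. Their one-specialist theorem also applies to other revenue and cost functions whenever unimodality can be verified, and our results do not cover those cases. It remains open which nonlinear revenues, and which forms of dependence of a specialist's cost on the base performance, preserve the hidden convexity.

## A Section 3 Materials

The game is regular throughout this appendix. We compare an agreement $\delta$ with another agreement $\tilde\delta$, and write $v:=\tilde\delta-\delta$. A tilde marks a quantity evaluated at $\tilde\delta$. Unmarked quantities, including gradients and $y_i':=y_i'(s_i)$, are evaluated at $\delta$. The formula for $\nabla U_i$ in (2) remains valid at agreements of type II.

### A.1 Two Tangent Inequalities

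The first inequality concerns the specialists. Put $E_i:=2\sqrt{U_i}\,\big(\sqrt{\tilde U_i}-\sqrt{U_i}\big)$.

**Lemma A.1.** *Each $\sqrt{U_i}$ is concave on $\mathcal A$. If $\delta$ is not of type I and $\tilde\delta\ne\delta$, then $E_i\le\nabla U_i\cdot v$ for every $i$, with strict inequality for at least one $i$.*

*Proof.* Let $\bar y_i(s):=\int_0^1y_i(\tau s)\,d\tau$, which is concave and zero at zero. Then $U_i=s_ih_i$, where $h_i:=x(S)+\bar y_i(s_i)$ is non-negative and concave in $\delta$. So $\sqrt{U_i}$ is the geometric mean of two non-negative concave functions, and is concave.

For $\tau\in[0,1]$ we have

$$
U_i(\delta+\tau v)\ge\big((1-\tau)s_i+\tau\tilde s_i\big)\big((1-\tau)h_i+\tau\tilde h_i\big),
$$

with equality at $\tau=0$. Comparing derivatives at $\tau=0$ and applying the AM–GM inequality gives

$$
\nabla U_i\cdot v\ \ge\ \tilde s_ih_i+s_i\tilde h_i-2U_i\ \ge\ 2\sqrt{U_i\tilde U_i}-2U_i=E_i .
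$$

The second inequality is strict unless $\tilde s_ih_i=s_i\tilde h_i$.

It remains to find an $i$ for which this equation fails. The equation is symmetric in the two agreements, so assume $\tilde S\ge S$. Since $\tilde\delta\ne\delta$, some $i$ has $\tilde s_i<s_i$, and then $\tilde S>0$. Concavity gives $s_i\bar y_i(\tilde s_i)\ge\tilde s_i\bar y_i(s_i)$. Hence

$$
s_i\tilde h_i-\tilde s_ih_i\ \ge\ s_ix(\tilde S)-\tilde s_ix(S)\ \ge\ (s_i-\tilde s_i)\,x(\tilde S)>0.\qquad\square
$$

The second inequality rests on a one-variable estimate. The *remainder* of a function between two points is its increment minus the increment of its linearization at the first point.

**Lemma A.2.** *Let $f$ be one of $x,y_1,\dots,y_n$. Let $a,\tilde a,b,\tilde b,c\ge0$ with $f'(a)<\infty$, and put $d:=\tilde a-a$. There is a number $\gamma$ with $\gamma\ge f'(a)$ and $a\gamma\le f(a)$ such that the remainder $R$ of $(a,b)\mapsto c\int_0^af+bf(a)$ between $(a,b)$ and $(\tilde a,\tilde b)$ satisfies*

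$$
R\le\gamma\Big(\frac c2d^2+(\tilde b-b)\,d\Big).
$$

*Proof.* Expanding the definition,

$$
R=c\int_a^{\tilde a}\big(f(u)-f(a)\big)\,du+\tilde b\,\big(f(\tilde a)-f(a)\big)-bf'(a)\,d .
$$

If $d\ge0$, take $\gamma=f'(a)$ and use $f(u)-f(a)\le\gamma(u-a)$ in the first two terms.

If $d<0$, let $\gamma$ be the slope of the chord of $f$ over $[\tilde a,a]$. Since $f$ lies above this chord, the first term is at most $c\gamma d^2/2$. The second equals $\tilde b\gamma d$. Since $f'(a)\le\gamma$, the third is at most $-b\gamma d$.

In both cases, $a\gamma\le f(a)$ follows from concavity and $f(0)=0$. $\square$

**Lemma A.3.** *Let $\delta$ be smooth. Fix the constants $m_i:=\max\{0,g_i\}/\alpha_i\in[0,1]$ at their values at $\delta$, and let $L:=U_0+\sum_im_iU_i$. Then for every $\tilde\delta\in\mathcal A$,*

$$
L(\tilde\delta)\le L(\delta)+\nabla L\cdot v-\frac12\sum_iy_i'\,v_i^2 .
$$

*Proof.* By (1), $L=L_0+\sum_iL_i$, where

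$$
L_0=X(S)+x(S)\sum_im_is_i,\qquad L_i=m_iY_i(s_i)+\delta_iy_i(s_i).
$$

Let $R_0$ and $R_i$ be their remainders between $\delta$ and $\tilde\delta$. Each of these functions has the form in Lemma A.2, with $a$ and $b$ affine in the agreement.

For $L_i$, take $f=y_i$, $a=s_i$, $b=\delta_i$ and $c=m_i$. Then $d=-v_i$ and $\tilde b-b=v_i$. Since $\gamma\ge y_i'$ and $m_i\le1$,

$$
R_i\le-\Big(1-\frac{m_i}2\Big)y_i'\,v_i^2. \tag{3}
$$

For $L_0$, take $f=x$, $a=S$, $b=\sum_im_is_i$ and $c=1$. Put $q_i:=1-m_i$ and $Q:=\sum_iq_iv_i$. Then $d=\sum_iv_i$ and $\tilde b-b=Q-d$, so

$$
R_0\le\gamma\Big(Qd-\frac{d^2}2\Big)\le\frac\gamma2Q^2,\qquad\text{where }\gamma>0\text{ and }\gamma S\le x(S).
$$

By the definition of $g_i$, we have $q_i=\min\{1,\delta_iy_i'/\alpha_i\}$. Hence $q_i^2\le\delta_i\cdot q_iy_i'/\alpha_i$, and the Cauchy–Schwarz inequality gives

$$
Q^2\le S\sum_i\frac{q_iy_i'}{\alpha_i}\,v_i^2 .
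$$

Since $\gamma S\le x(S)\le\alpha_i$ for every $i$, we obtain

$$
R_0\le\frac12\sum_i(1-m_i)\,y_i'\,v_i^2. \tag{4}
$$

Adding (4) to the sum of (3) over $i$ proves the lemma. $\square$

### A.2 First-Order Certificates

Let $\delta$ be smooth or of type II. A *certificate* at $\delta$ is a non-zero vector $w=(w_0,\dots,w_n)\ge0$ such that

$$
\sum_Pw_P\nabla U_P\cdot(\tilde\delta-\delta)\le0\quad\text{for all }\tilde\delta\in\mathcal A. \tag{5}
$$

At an agreement of type II we also require $w_0=0$, and read every term multiplied by $w_0$ as zero. By convention, an agreement of type I has no certificate.

**Lemma A.4.** *Let $C$ be a non-empty set of players. Suppose that some neighborhood of $\delta$ contains no agreement that is strictly better for every member of $C$. Then $\delta$ has a certificate supported in $C$.*

*Proof.* If $\delta$ were of type I, then for small $\tau>0$ we would have $U_0(\tau\mathbf 1)>0=U_0(0)$ and

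$$
U_i(\tau\mathbf 1)-U_i(0)\ge(\rho_i-\tau)\,x(n\tau)-\tau\,y_i(\rho_i)>0 .
$$

This contradicts the hypothesis, so $\delta$ is smooth or of type II. Suppose that it has no certificate supported in $C$.

Let $\delta$ be smooth. The left side of (5) is affine in each of $w$ and $\tilde\delta$. Apply the minimax theorem, with $w$ ranging over the probability vectors on $C$ and $\tilde\delta$ over $\mathcal A$. It yields a $\tilde\delta$ with $\nabla U_P\cdot v>0$ for all $P\in C$. A short step in direction $v$ contradicts the hypothesis.

Let $\delta$ be of type II. The same argument yields a $\tilde\delta$ with $\nabla U_i\cdot v>0$ for every specialist $i\in C$. (If $C$ contains no specialist, any $\tilde\delta$ will do.) These inequalities are strict, so we may take $\tilde\delta$ in the interior of $\mathcal A$. Then $v_j<0$ whenever $s_j=0$. In direction $v$, each term $\delta_jy_j(s_j)$ with $s_j=0$ and $y_j'(0)=\infty$ has derivative $+\infty$, and all other terms of $U_0$ have finite derivatives. So a short step benefits the generalist too, again contradicting the hypothesis. $\square$

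We next put certificates in a normal form. Given $w\ge0$, let

$$
\mu:=x'(S)\sum_iw_is_i=\sum_ip_i\,w_i\alpha_i\ \ge0. \tag{6}
$$

By (2), coordinate $j$ of $\sum_Pw_P\nabla U_P$ is $w_0g_j+\mu-w_j\alpha_j$. Condition (5) says that this number is at most zero when $s_j>0$, and at least zero when $\delta_j>0$.

If $s_j=0$, we may raise $w_j$ until the number is zero, without changing $\mu$. So any certificate can be turned into one that satisfies

$$
w_j\alpha_j=w_0g_j+\mu+\xi_j,\qquad \xi_j\ge0,\qquad \xi_j=0\ \text{ whenever }\delta_j>0. \tag{7}
$$

Conversely, (6) and (7) imply (5).

For a certificate in this form,

$$
w_0=0\quad\Longrightarrow\quad\mu>0. \tag{8}
$$

Indeed, suppose $w_0=\mu=0$. Some $w_j$ is positive, so $\xi_j>0$ and $\delta_j=0$. Then $w_js_j>0$, and (6) gives $\mu>0$, a contradiction.

**Lemma A.5.** *Let $w$ be a certificate at $\delta$. Put $\theta_0:=w_0$ and $\theta_i:=2w_i\sqrt{U_i(\delta)}$. Then $\delta$ is the unique maximizer of $F_\theta$ over $\mathcal A$. In particular, $\theta\ne0$.*

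*Proof.* Passing to the form (7) does not change $\theta$, because $U_j=0$ when $s_j=0$. For $\tilde\delta\ne\delta$,

$$
F_\theta(\tilde\delta)-F_\theta(\delta)=w_0(\tilde U_0-U_0)+\sum_iw_iE_i .
$$

If $w_0=0$, then every $w_i$ is positive by (7) and (8). Lemma A.1 and (5) give $\sum_iw_iE_i<\sum_iw_i\nabla U_i\cdot v\le0$.

If $w_0>0$, then $\delta$ is smooth, and we scale so that $w_0=1$. By (7) and $w_i\ge0$, we have $w_i\ge m_i$. There are two upper bounds on $E_i$. The first is $\tilde U_i-U_i$, which exceeds $E_i$ by $\big(\sqrt{\tilde U_i}-\sqrt{U_i}\big)^2$. The second is $\nabla U_i\cdot v$, by Lemma A.1. Use them with weights $m_i$ and $w_i-m_i$, and then apply Lemma A.3 and (5):

$$
\begin{aligned}
F_\theta(\tilde\delta)-F_\theta(\delta)&\le L(\tilde\delta)-L(\delta)+\sum_i(w_i-m_i)\nabla U_i\cdot v\\
&\le\sum_Pw_P\nabla U_P\cdot v-\frac12\sum_iy_i'v_i^2\ <\ 0.\qquad\square
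\end{aligned}
$$

### A.3 Pareto Set Characterization and Theorem 3.1

*Proof of Theorem 3.1.* Each of (a) and (d) implies (b). By Lemma A.4, condition (b) implies that a certificate exists. By Lemma A.5, a certificate makes $\delta$ the unique maximizer of some $F_\theta$. This gives (d). It also gives (a), since a dominating agreement would be a second maximizer.

It remains to show that a certificate exists exactly when (c) holds. At an agreement of type I both statements are false, so let $\delta$ be smooth or of type II.

Take a certificate in the form (7), and put $\lambda:=\mu-w_0\ell$. If $g_j<0$, then $\delta_j>0$, so (7) gives $\mu\ge-w_0g_j$. Together with $\mu\ge0$, this shows $\lambda\ge0$. By (8), $(w_0,\lambda)\ne(0,0)$. Substituting (7) into (6) gives

$$
w_0\sigma_G+\lambda\sigma_D+\sum_{j:\,\delta_j=0}p_j\xi_j=0. \tag{9}
$$

Conversely, take a non-negative solution of (9) with $(w_0,\lambda)\ne(0,0)$, and with $w_0=0$ in type II. Put $\mu:=\lambda+w_0\ell$ and define $w_1,\dots,w_n$ by (7). Then $w$ is non-negative and non-zero, and (9) says that (6) holds. So $w$ is a certificate.

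In type II we have $\sigma_G=\sigma_D$, so requiring $w_0=0$ does not affect whether (9) is solvable. There are now two cases.

- If every $\delta_j$ is positive, the sum in (9) is empty. A solution exists exactly when the slopes are neither both positive nor both negative.
- If some $\delta_j$ is zero, then $p_j>0$, and the sum can take any non-negative value. A solution exists exactly when the slopes are not both positive.

This is condition (c). $\square$

### A.4 Hidden Convexity and Theorem 3.2

*Proof of Theorem 3.2.* For $z\in\mathbb R^{n+1}$, let

$$
t(z):=\max_{\delta\in\mathcal A}\ \min_P\big(Z_P(\delta)-z_P\big).
$$

Let $\delta$ attain this maximum, and let $C$ be the set of players attaining the minimum at $\delta$. By continuity, a sufficiently close agreement that was strictly better for all of $C$ would raise the minimum. So Lemmas A.4 and A.5 give a probability vector $\theta$, supported in $C$, such that $\delta$ uniquely maximizes $\theta\cdot Z$. That is,

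$$
\theta\cdot Z(\tilde\delta)\le\theta\cdot z+t(z)\quad\text{for all }\tilde\delta\in\mathcal A,\text{ with equality only at }\tilde\delta=\delta. \tag{10}
$$

Any agreement attaining $t(z)$ satisfies the reverse inequality, so it equals $\delta$. Denote this unique maximizer by $\pi(z)$. It is Pareto-optimal by (10). The map $\pi$ is continuous, because it is the unique maximizer of a jointly continuous function over a compact set.

*Part 1.* Let $z=(1-\tau)Z(\delta^a)+\tau Z(\delta^b)$. Average (10) over $\delta^a$ and $\delta^b$ with weights $1-\tau$ and $\tau$. At least one of the two inequalities is strict, so $t(z)>0$. Hence $\pi(z)$ is the required agreement.

*Part 2.* If $\delta$ is Pareto-optimal, then $t(Z(\delta))=0$, and $\delta$ attains this value. So $\pi(Z(\delta))=\delta$, and $\pi\circ Z$ is a retraction of $\mathcal A$ onto the Pareto set.

*Part 3.* Fix a member $\delta^\circ$ of the set in question. For any member $\delta$ and any $\tau\in[0,1]$, put

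$$
H(\delta,\tau):=\pi\big((1-\tau)Z(\delta)+\tau Z(\delta^\circ)\big).
$$

The preceding arguments give $Z(H(\delta,\tau))\ge(1-\tau)Z(\delta)+\tau Z(\delta^\circ)$, so $H$ takes values in the set. It is continuous, with $H(\delta,0)=\delta$ and $H(\delta,1)=\delta^\circ$. $\square$

### A.5 Uniqueness of Bargaining Solutions

*Proof of Corollary 3.1.* A global maximizer exists by compactness. Let $\delta$ be any local maximizer of $\Psi\circ Z$. It is locally optimal, and hence Pareto-optimal by Theorem 3.1.

Suppose that $\Psi(Z(\tilde\delta))\ge\Psi(Z(\delta))$ for some $\tilde\delta\ne\delta$. Put $z_\tau:=(1-\tau)Z(\delta)+\tau Z(\tilde\delta)$. For $\tau\in(0,1)$, we showed above that $Z(\pi(z_\tau))>z_\tau$ in every coordinate. Admissibility gives

$$
\Psi(Z(\pi(z_\tau)))>\Psi(z_\tau)\ge\Psi(Z(\delta)).
$$

But $\pi(z_\tau)\to\delta$ as $\tau\to0$, which contradicts local maximality. So $\delta$ is the unique global maximizer. Let $S^*$ be the sum of its coordinates.

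Now suppose that $0\le a<b\le S^*$ and $V(a)\ge V(b)$. Then the maximum of $\Psi\circ Z$ over the compact set $\{S\le b\}$ is attained at an agreement with $S<b$. That agreement is a second local maximizer on $\mathcal A$, which is impossible. So $V$ is strictly increasing up to $S^*$. The symmetric argument shows that it is strictly decreasing afterwards. $\square$

## B Section 4 Materials

### B.1 Weighted Sums

*Proof of Proposition 4.1.* Here $x(S)=S$ and $y_i(s)=s$. Thus

$$
\alpha_i=S+s_i,\qquad p_i=\frac{s_i}{S+s_i},\qquad g_i=S+s_i-\delta_i\ge s_i .
$$

So $\ell=0$ and $\sigma_G\ge0$. Moreover, $\sigma_G=0$ only when all $s_i=0$, in which case $\sigma_D=-1$. By Theorem 3.1, the Pareto set is $\{\sigma_D\le0\}$, as claimed. If $S\ge n/2$, then $\sum_ip_i\le(n-S)/S\le1$. By symmetry, these agreements have volume $1/2$.

Let an interior $\delta$ maximize $\sum_Pw_PU_P$. Then $\delta$ is locally optimal, so $\sigma_D\le0$. The first-order conditions read $w_j\alpha_j=w_0g_j+\mu$, with $\mu=\sum_iw_is_i$. Since $g_j=2\alpha_j-S-1$, we get

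$$
(w_j-2w_0)\,\alpha_j=\mu-w_0(S+1)=:\kappa\quad\text{for every }j.
$$

In direction $(1,-1,0,\dots,0)$, the weighted sum has second derivative

$$
w_1+w_2-4w_0=\kappa\Big(\frac1{\alpha_1}+\frac1{\alpha_2}\Big).
$$

Therefore $\kappa\le0$. This gives $w_j\le2w_0$ for every $j$, and so $w_0>0$.

Substituting $w_j=2w_0+\kappa/\alpha_j$ into the formula for $\mu$ gives $\mu=2w_0(n-S)+\kappa(\sigma_D+1)$. Comparing this with $\mu=\kappa+w_0(S+1)$, we find

$$
w_0(3S-2n+1)=\kappa\,\sigma_D\ge0 .
$$

Hence $S\ge(2n-1)/3=n/2+(n-2)/6$.

For independent uniform $\delta_i\in[0,1]$ and $u\ge0$, Hoeffding's inequality (1963) states that $\Pr[S\ge n/2+u]\le e^{-2u^2/n}$. Taking $u=(n-2)/6$ proves the volume bound, since the boundary of the cube has volume zero. $\square$

### B.2 Optimality of the Square Root

*Proof of Proposition 4.2.* For small $\varepsilon>0$, choose quadratic costs with $x(S)=S$ and $y_1(s)=y_2(s)=bs$, where $b=(2-4\varepsilon)/(1-\varepsilon)$. At $\delta=(\varepsilon,\varepsilon)$ we have $\alpha_i=2(1-\varepsilon)$ and $p_i=1/2$. So $\sigma_D=0$, and $\delta$ is Pareto-optimal by Theorem 3.1.

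Suppose that $\delta$ maximizes a function of the stated form. By (2), both specialists' utilities have derivative zero in direction $(1,1)$, while $U_0$ has derivative $2(\alpha_1-\varepsilon b)>0$. Hence $\theta_0=0$.

In direction $(1,-1)$, the sum $S$ is constant and $U_i=2\varepsilon s_i+bs_i^2/2$. The second derivative of $U_i^\beta$ in this direction is

$$
\beta\,U_i^{\beta-2}\big(bU_i-(1-\beta)\alpha_i^2\big).
$$

As $\varepsilon\to0$, this tends to $\beta(4\beta-2)>0$. So for small $\varepsilon$, depending only on $\beta$, the objective has a positive second derivative at the interior point $\delta$. This contradicts maximality. $\square$

### B.3 The Threshold at Exponent Two

*Proof of Theorem 4.1.* If all exponents are at least two, the game is regular, and Theorems 3.1 and 3.2 apply.

For the converses, note that (1) holds for all exponents above one, with $x(S)=AS^a$ and $y_i(s)=B_is^{b_i}$. Here $a=1/(k_0-1)$ and $b_i=1/(k_i-1)$, and the constants $A,B_i>0$ can be chosen freely through the cost coefficients. At the agreement $\delta^{\mathrm{mid}}:=(\frac12,\dots,\frac12)$, every specialist receives at least $x(n/2)/2$.

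*Part 1, when $k_0<2$.* Here $a>1$. For small $\delta\ne0$,

$$
\sum_i\big(U_i(\delta)-U_i(0)\big)\le nAS^a-\sum_i\delta_i\,y_i(1/2)<0 .
$$

So the agreement $0$ is locally optimal for every $A$. Its utilities do not depend on $A$, and $U_0(0)=0$. For large $A$, it is dominated by $\delta^{\mathrm{mid}}$.

*Part 1, when $k_j<2$ for a specialist $j$.* Here $y_j'(s)\to0$ as $s\to0$. Set $A=1$, and let $\delta^*$ maximize $U_0$ on the face $\{\delta_j=1\}$. Near this face,

$$
\partial U_0/\partial\delta_j\ge x(1/2)-y_j'(s_j)>0 .
$$

So $\delta^*$ is a local maximizer of $U_0$ on $\mathcal A$, and is therefore locally optimal.

No utility on the face depends on $B_j$. As the other $B_i$ tend to zero, $U_0$ converges to $X(S)$ uniformly on the face. Hence $\delta^*\to\mathbf 1$, and $U_i(\delta^*)\to0$ for every specialist. Fix the other $B_i$ so that $U_i(\delta^*)<x(n/2)/2$ for all $i$. Then take $B_j$ so large that $y_j(1/2)/2>U_0(\delta^*)$. Now $\delta^{\mathrm{mid}}$ dominates $\delta^*$.

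*Part 2.* For $n=1$, the formulas (1) are symmetric under exchanging the players and replacing $\delta$ by $1-\delta$. So assume $b:=b_1>1$, set $A=1$, and write $B:=B_1$. Then $U_0=X(\delta)+B\delta(1-\delta)^b$. The ratio

$$
\frac{X(1)-X(\delta)}{\delta(1-\delta)^b}
$$

is positive and continuous on $(0,1)$, and tends to infinity at both ends. Let $B^*$ be its minimum, attained at $\delta^\circ$.

At $B=B^*$ we have $U_0(\delta^\circ)=U_0(1)$, $U_0'(1)=1$ and $U_1(\delta^\circ)>0=U_1(1)$. So there is an $\eta\in(\delta^\circ,1)$ with

$$
U_0(\eta)<U_0(\delta^\circ)\qquad\text{and}\qquad\max_{[\eta,1]}U_1<U_1(\delta^\circ).
$$

Fix $B$ slightly below $B^*$, so that both inequalities persist. Then $\eta$ is dominated by $\delta^\circ$. The agreement $1$ is now the unique maximizer of $U_0$, so it is Pareto-optimal.

By compactness, some Pareto-optimal agreement is at least as good as $\delta^\circ$ for both players. By the second inequality, it lies in $[0,\eta)$. The Pareto set thus has points on both sides of $\eta$ and omits $\eta$. $\square$

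### B.4 Hardness for General Convex Costs

*Proof of Proposition 4.3.* We reduce from Partition, which is NP-complete (Karp, 1972). After scaling, an instance consists of positive rationals $a_1,\dots,a_{n-1}$ with sum $1/2$. It asks whether some subset $I$ has $a(I):=\sum_{i\in I}a_i=1/4$.

Each player's cost is linear up to a capacity, and has slope $n+1$ beyond it:

| Player | Initial slope | Capacity |
|---|---|---|
| $G$ | $n-3/4$ | $1$ |
| $D_i$, for $i<n$ | $a_i$ | $2a_i/(1-a_i)$ |
| $D_n$ | $1/2$ | $1$ |

A player invests to capacity if its revenue per unit of performance is at least its initial slope, and otherwise invests nothing. In particular, $G$ invests exactly when $\sum_{i\le n}s_i\le3/4$.

Let $\delta^*$ be the agreement with $s_i=a_i$ for $i<n$ and $s_n=1$. Under it $G$ does not invest, and the utilities are $U_0=1$, $U_n=1/2$ and $U_i=0$ for $1\le i<n$. We claim that $\delta^*$ is dominated exactly when the instance has a solution.

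Suppose that $a(I)=1/4$. Set $s_i=a_i$ for $i\in I$, set $s_n=1/2$, and set all other $s_i$ to zero. Then $G$ invests, $U_0=1$ and $U_n=1/2$. Each $i\in I$ receives $a_i>0$, and the remaining specialists receive zero. So $\delta^*$ is dominated.

Conversely, suppose that $\delta$ dominates $\delta^*$, and let $I:=\{i<n:s_i\ge a_i\}$. The increment of a specialist $i\in I$ pays $G$ at most $2a_i$, with equality only if $s_i=a_i$. The other specialists $i<n$ add nothing.

If $G$ does not invest, then $U_n\ge1/2$ forces $s_n=1$. Then $U_0\ge1$ forces $s_i=a_i$ for all $i<n$. So $\delta=\delta^*$, which is impossible.

Hence $G$ invests, and $\sum_{i\le n}s_i\le3/4$. Now $U_n=s_n+\max\{0,s_n-1/2\}$, so $s_n\ge1/2$ and $a(I)\le1/4$. Moreover,

$$
1\le U_0\le\Big(\frac34-\sum_{i\le n}s_i\Big)+(1-s_n)+2a(I)\le\frac34+a(I).
$$

Therefore $a(I)=1/4$, and the instance has a solution. $\square$
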